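# A Sharp Approximability Threshold for Robust Fuzzy Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy $c$-means, $k$-harmonic means and power $k$-means charge each observation a power mean of its squared distances to the centers. Their robust versions combine these costs through a median or a trimmed sum, and are minimized heuristically. We show that the approximability of the median objective changes at the fuzzifier $m=3$. For $m>3$ we give a randomized polynomial-time approximation scheme, for any number of clusters and in any dimension. Its guarantee holds at every observation simultaneously, so it also covers every quantile, the maximum and trimmed sums, with no extra centers and no extra outliers. Its running time does not grow with $m$. For every rational $m\in(1,3)$, approximating the median objective within some constant factor is NP-hard, even in fixed dimension. This range includes the customary choice $m=2$. The threshold is geometric. Above it, the places where nearby centers matter occupy so little length that the data can be cut apart without harming any observation. Below it, a chain of centers can carry information over any distance. The single value $m=3$ remains open.

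## 1 Introduction

Soft clustering lets an observation belong to several groups at once. Its best-known formulation is fuzzy $c$-means (Dunn, 1973; Bezdek, 1981). Given data $x_1,\dots,x_n\in\mathbb R^p$ and a fuzzifier $m>1$, it seeks centers $\Theta=(\theta_1,\dots,\theta_k)$ and memberships $u_{ij}\ge0$, with $\sum_j u_{ij}=1$, that minimize
$$\sum_{i=1}^n\sum_{j=1}^k u_{ij}^m\|x_i-\theta_j\|^2 .$$
With optimal memberships, an observation $x$ pays $\big(\sum_j\|x-\theta_j\|^{-2/(m-1)}\big)^{1-m}$. Up to normalization, this is also the cost in $k$-harmonic means (Zhang et al., 1999) and power $k$-means (Xu and Lange, 2019).

One remote observation can dominate a sum of such costs. Following Rousseeuw (1984), robust fuzzy methods therefore replace the sum by a trimmed sum (Kim et al., 1996) or by the median (Nasraoui and Krishnapuram, 1997). Paul et al. (2021) use a median of block averages. These estimators are defined as global minimizers, but they are computed by alternating updates, genetic search or gradient steps. It is natural to ask whether an efficient algorithm can come arbitrarily close to the minimum.

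The usual approach to geometric approximation cuts the data at random and shows that few observations are harmed. This is not enough for a median, where harming one observation may change the objective by an unbounded factor. We need a decomposition that harms none.

We construct such decompositions when $m>3$, and show how to search over them in polynomial time without knowing the optimal centers. The resulting algorithm meets any attainable system of individual cost targets and counting constraints, up to a factor $1+\epsilon$ in the costs and with no error in the counts (Theorem 3.1). For $m<3$, no approximation scheme for the median exists unless $\mathrm P=\mathrm{NP}$, and no randomized one exists unless $\mathrm{RP}=\mathrm{NP}$ (Theorem 3.2).

Section 2 defines the problem and outlines the algorithm. Section 3 states the structural lemmas and the two theorems, and Section 4 discusses their limits. The appendices contain complete proofs.

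### 1.1 Related work on the complexity of clustering

For the ordinary fuzzy objective, comparison with $k$-means gives approximation factors polynomial in $k$ (Aggarwal and Krishnan, 2012). Blömer et al. (2016, 2018) obtain $(1+\epsilon)$-approximations in time exponential in $k$. Both Blömer et al. (2016) and Huleihel et al. (2021) point out the lack of a complexity classification. For the robust fuzzy objectives with $k$ in the input, we know of no published approximation scheme or hardness of approximation.

For hard assignments, $k$-center is NP-hard to approximate within a constant factor even in the plane (Feder and Greene, 1988), as is $k$-means in high dimension (Awasthi et al., 2015). The approximation schemes for $k$-means with outliers of Friggstad et al. (2019) and Cohen-Addad et al. (2021) apply to doubling metrics, and use extra centers and extra outliers respectively.

Our proof draws on several established ideas. Dynamic programming over random decompositions goes back to Arora (1998). We carve balls with exponential radii (Bartal, 1996), at rates that depend on local growth (Abraham et al., 2011), and telescope growth ratios as in Fakcharoenphol et al. (2004). Our covering estimate is a version of Cartan's lemma for potentials (Landkof, 1972). We summarize groups of centers by Maurey's sampling argument (Pisier, 1981). The new steps are a polynomial-size list containing a decomposition that harms no observation, a dynamic program whose errors do not accumulate with depth, and a reduction that works for every $m<3$.

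## 2 Problem Setting and Proposed Method

Put $q=2/(m-1)$. For a multiset $\Theta$ of $k$ centers, define the *potential* and the *soft distance*
$$W_\Theta(x)=\sum_{j=1}^k\|x-\theta_j\|^{-q},\qquad \rho_\Theta(x)=\big(W_\Theta(x)/k\big)^{-1/q},$$
with $\rho_\Theta=0$ at a center. The fuzzy cost of $x$ is $k^{1-m}\rho_\Theta(x)^2$. The factor $k^{1-m}$ does not affect approximation ratios, so we call $f_\Theta=\rho_\Theta^2$ the cost. It is the power mean, with exponent $s=-q/2$, of the squared distances to the centers. The threshold $m=3$ corresponds to $q=1$ and $s=-1/2$.

**Examples.** We consider three kinds of objective.

- (a) The $t$-th smallest of $f_\Theta(x_1),\dots,f_\Theta(x_n)$. This includes the *median objective* and the maximum.
- (b) The *trimmed sum* of the $n-z$ smallest costs. The case $z=0$ is ordinary fuzzy $c$-means.
- (c) The *median of means*. Given a partition of the observations into an odd number $L$ of equal blocks, this is the median of the average costs of the blocks.

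One feasibility problem covers all three.

**Definition 1.** Each observation has a finite list of *options* $(r,\mathbf c)$, consisting of a radius $r\in[0,\infty]$ and a charge $\mathbf c\in\mathbb Z_{\ge0}^J$. A budget $\mathbf b\in\mathbb Z_{\ge0}^J$ is given. We call $\Theta$ *$\lambda$-feasible* if each $x_i$ has an option $(r_i,\mathbf c_i)$ such that
$$\rho_\Theta(x_i)\le\lambda r_i\quad\text{for every }i,\qquad \sum_i\mathbf c_i\le\mathbf b .$$

For instance, give every observation the options $(r,0)$ and $(\infty,1)$, and take the budget $z$. Then 1-feasibility means that all but at most $z$ observations have soft distance at most $r$.

> **Algorithm 1**
>
> **Input:** the data, $k$, $m$, the options, the budget and an accuracy $\epsilon$.
>
> **Step 1.** Build a finite set $V$ containing the data and the candidate centers (Lemma 3.1).
>
> **Step 2.** At each distance scale, draw a list of subsets of $V$ and a list of partitions of $V$ (Lemma 3.3).
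>
> **Step 3.** From small scales to large, choose listed partitions and distribute the centers and the budget among their parts. Represent the centers in and around each part by samples of constant size (Appendix B).
>
> **Output:** $k$ centers, or a report of failure.

## 3 Theoretical Analysis

We assume that the data have more than $k$ distinct locations, since otherwise all costs can be made zero. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance between observations. The *size* of an instance is $n+p+\log\Delta$, plus the number of options and the sum of the budget entries. As is customary for geometric algorithms, real arithmetic, elementary functions and random real numbers have unit cost. The hardness result concerns rational inputs in the usual bit model.

Sections 3.1–3.4 use two assumptions.

**A1.** *There is a fixed $\eta\in(0,1)$ with $0<q\le1-\eta$.*

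**A2.** *The accuracy $\epsilon\in(0,1/2]$ and the number $J\ge1$ of budgets are fixed.*

A1 says that $m$ is at least some fixed number greater than 3. It places no upper bound on $m$. Nothing is assumed about the data.

### 3.1 Candidate Centers

The first step discretizes the centers in a way that is accurate at every observation.

**Lemma 3.1.** *One can construct in polynomial time a set $V$ containing the data, with $|V|\le n^{O(1/\epsilon^2)}\log(2\Delta/\epsilon)$ and aspect ratio $O(\Delta/\epsilon^3)$, that has the following property. For every $\theta\in\mathbb R^p$ there is $v\in V$ with $\|x_i-v\|\le(1+2\epsilon)\|x_i-\theta\|$ for all $i$.*

Write $N=|V|$ and $B(x,s)=\{v\in V:\|x-v\|\le s\}$. We identify a multiset of centers with its counting measure.

### 3.2 Decompositions That Preserve Every Cost

Fix the constants
$$\alpha=1-\frac\eta2,\qquad \gamma=\frac{\epsilon\eta}4,\qquad \vartheta=\Big(\frac{\gamma}{480}\Big)^{2/\eta},\qquad \Lambda=\frac{2}{\epsilon\vartheta}\ge8 .$$
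Let $D_0$ be half the smallest distance in $V$, and put $D_\ell=\Lambda^\ell D_0$ for $\ell\in\mathbb Z$. Let $T$ be the first index with $D_T\ge\operatorname{diam}V$.

A *hierarchy* is a nested sequence of partitions of $V$, at levels $0,\dots,T$, whose level-$\ell$ cells have diameter at most $D_\ell$. Level $T$ has the single cell $V$, and level 0 consists of singletons. For $x\ne y$, let $\ell(x,y)$ be the highest level that separates them, and put
$$\tilde d(x,y)=\|x-y\|+2D_{\ell(x,y)-1}.$$
This is the distance that our dynamic program can resolve.

**Definition 2.** Families $\mathcal K_0,\dots,\mathcal K_{T-1}$ of subsets of $V$ form a *thin system* if, for all $\ell$, $y\in V$ and $R\ge D_\ell/2$, the diameters of the members of $\mathcal K_\ell$ that meet $B(y,R)$ sum to at most $R/16$. A hierarchy *respects* the system if, for each $K\in\mathcal K_\ell$ and each cell $C$ of level $\ell+1$, the set $K\cap C$ lies in one child of $C$.

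**Lemma 3.2.** *Under A1, every multiset $\Theta$ of $k$ points of $V$ has a thin system such that any hierarchy respecting it satisfies*
$$\sum_{j=1}^k\tilde d(x,\theta_j)^{-q}\ge e^{-3\epsilon q}\,W_\Theta(x)\qquad\text{for every }x\in V\setminus\Theta .$$

This lemma is where $q<1$ is essential. Most of the potential at $x$ comes from balls beyond which the number of centers grows no faster than the $\alpha$-th power of the radius. For disjoint balls of this kind, the $\alpha$-th powers of the radii have a bounded sum. Because $\alpha<1$, the small ones have very little total length.

### 3.3 A Short List of Hierarchies

The thin system depends on the unknown centers, and a single random hierarchy is unlikely to respect it. We therefore let each cell choose among many random partitions.

Suppose that for each level $\ell$ we have a list $\mathcal C_\ell$ of sets of diameter at most $D_\ell$ and a list $\mathcal P_\ell$ of partitions of $V$. A hierarchy is *listed* if its level-$\ell$ cells belong to $\mathcal C_\ell$, and the children of each cell of level $\ell+1$ are its nonempty intersections with the parts of some member of $\mathcal P_\ell$.

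**Lemma 3.3.** *A randomized algorithm, given only $V$ and $\Lambda$, produces such lists in time $p(NT)^{O(\Lambda)}$. For any fixed thin system, with probability at least $1/2$, some listed hierarchy respects it.*

The proof records which random attempt succeeds at each stage of the construction. It shows that $O(\log(NT))$ bits of this record determine any given cell.

### 3.4 Approximation for $m>3$

**Theorem 3.1.** *Under A1–A2, Algorithm 1 runs in time polynomial in the size of the instance, with exponent $J(2/(\epsilon\eta))^{O(1/\eta)}$. Any centers that it returns are $e^{10\epsilon}$-feasible. If 1-feasible centers exist, it returns centers with probability at least $1/2$.*

**Proof sketch.** A cell keeps a sample of its own centers and a sample of the centers in its siblings. All other centers are represented by one effective distance. The smoothed potential has a bounded Hilbert-space representation, so a sample of constant size is accurate at every point of a cell, in any dimension. Each sample is checked only against the next two levels, which prevents errors from accumulating. A selection lemma combines arbitrarily many children while keeping the number of centers and the charges exact.

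**Corollary 3.1.** *Fix $m_0>3$ and $\epsilon>0$. Each of the following objectives can be minimized within a factor $1+\epsilon$ in randomized polynomial time, using exactly $k$ centers:*

1. *any order statistic of the costs;*
2. *the trimmed sum with exactly $z$ outliers;*
3. *the median of means with a fixed number of blocks.*

*Here $k$, $p$, $z$, the rank and $m\ge m_0$ are part of the input, and the time bound does not depend on $m$.*

### 3.5 Hardness for $m<3$

**Theorem 3.2.** *For every rational $m\in(1,3)$ there are $\epsilon_m>0$ and $p_m\in\mathbb N$ such that approximating the optimal median objective within a factor $1+\epsilon_m$ is NP-hard for data in $\mathbb Q^{p_m}$.*

**Proof sketch.** We reduce from planar 3-coloring and replace each edge by a long chain of widely spaced sites. A center at a site can take one of three useful positions. Since $\sum_j j^{-q}$ converges for $q>1$, the other sites contribute only a small potential, however long the chains are. The position of a neighboring center changes this potential by a constant amount. We place observations so that they reach a target cost only if neighboring positions are compatible.

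Replacing each observation by a block of $b$ identical copies gives the following.

**Corollary 3.2.** *The same hardness holds for the median of means with any fixed block size $b\ge1$, the blocks being part of the input. In particular, it holds for $k$-harmonic means and for power $k$-means with any fixed rational exponent $s<-1/2$.*

## 4 Discussion

The median objective of fuzzy clustering has an approximation scheme when $m>3$ and is hard to approximate when $m<3$. Neither the dimension nor the number of clusters is an obstacle above the threshold. Below it, a fixed dimension already suffices for hardness.

Three limitations remain. First, neither proof applies at $m=3$, where the potential of a chain diverges logarithmically. Second, the reduction concerns medians, and we make no hardness claim for the sum, the trimmed sum or the maximum. Third, the exponent of the running time is far too large for practice, so the algorithm serves only to locate the boundary of tractability.

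## References

- Abbasi, F., et al. (2023). Parameterized approximation schemes for clustering with general norm objectives. *FOCS*.
- Abraham, I., Bartal, Y., and Neiman, O. (2011). Advances in metric embedding theory. *Advances in Mathematics*.
- Aggarwal, V., and Krishnan, S. (2012). Achieving approximate soft clustering in data streams. arXiv:1207.6199.
- Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*.
- Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A. K. (2015). The hardness of approximation of Euclidean k-means. *SoCG*.
- Bădoiu, M., and Clarkson, K. L. (2003). Smaller core-sets for balls. *SODA*.
- Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Bezdek, J. C. (1981). *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum.
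- Blömer, J., Brauer, S., and Bujna, K. (2016). A theoretical analysis of the fuzzy K-means problem. *ICDM*. See also arXiv:1512.05947.
- Blömer, J., Brauer, S., and Bujna, K. (2018). Coresets for fuzzy K-means with applications. *ISAAC*.
- Cohen-Addad, V., Feldmann, A. E., and Saulpic, D. (2021). Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*.
- Dunn, J. C. (1973). A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *Journal of Cybernetics*.
- Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*.
- Feder, T., and Greene, D. (1988). Optimal algorithms for approximate clustering. *STOC*.
- Friggstad, Z., Khodamoradi, K., Rezapour, M., and Salavatipour, M. R. (2019). Approximation schemes for clustering with outliers. *ACM Transactions on Algorithms*.
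- Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*.
- Huleihel, W., Mazumdar, A., and Pal, S. (2021). Fuzzy clustering with similarity queries. *NeurIPS*.
- Kim, J., Krishnapuram, R., and Davé, R. (1996). Application of the least trimmed squares technique to prototype-based clustering. *Pattern Recognition Letters*.
- Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer.
- Nasraoui, O., and Krishnapuram, R. (1997). A genetic algorithm for robust clustering based on a fuzzy least median of squares criterion. *NAFIPS*.
- Paul, D., Chakraborty, S., Das, S., and Xu, J. (2021). Uniform concentration bounds toward a unified framework for robust clustering. *NeurIPS*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*.
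- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the AMS*.
- Tamassia, R., and Tollis, I. G. (1989). Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*.
- Xu, J., and Lange, K. (2019). Power k-means clustering. *ICML*.
- Zhang, B., Hsu, M., and Dayal, U. (1999). K-harmonic means: a data clustering algorithm. HP Labs Technical Report HPL-1999-124.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 3.1

We use a descent argument familiar from enclosing-ball problems (Bădoiu and Clarkson, 2003; Abbasi et al., 2023). Let $d_{\min}$ and $d_{\max}$ be the smallest and largest nonzero distances in the data. Given $\theta$, let $v$ be its nearest observation and put $r=\|v-\theta\|$.

If $r\ge d_{\max}$, then $v$ has the required property. It also does if $r\le\epsilon d_{\min}/2$, because every other data location is at least $d_{\min}/2$ from $\theta$.

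Otherwise choose a power of two $s\in(\epsilon r/2,\epsilon r]$. While some observation $x$ has $\|x-v\|>(1+\epsilon)\|x-\theta\|$, replace $v$ by $v+su$, where $u=(x-v)/\|x-v\|$. Before such a step,
$$\langle\theta-v,u\rangle\ge\|x-v\|-\|x-\theta\|>\epsilon r\ge s .$$
Hence $\|v-\theta\|^2$ decreases by at least $s^2$, and the process stops within $4/\epsilon^2$ steps.

Enumerate the starting observation, the powers of two $s\in[\epsilon^2d_{\min}/4,\epsilon d_{\max}]$, and all sequences of at most $4/\epsilon^2$ observations. The resulting points lie within $4d_{\max}/\epsilon$ of the data. Starting from the data, add each of these points to $V$ unless it is within $\epsilon^2d_{\min}/2$ of a point already present. Replacing an omitted $v$ by that point moves it by at most $\epsilon r\le\epsilon\|x_i-\theta\|$ for every $i$. ∎

### A.2 Proof of Lemma 3.2

For $x\in V$, call $s>0$ a *heavy radius*, and $B(x,s)$ a *heavy ball*, if
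$$\Theta(B(x,s))\ge\gamma\sum_j\min\{1,\ s/\|x-\theta_j\|\}^\alpha .\tag{1}$$
A heavy ball contains a center, since the right side is positive.

**The thin system.** Fix $\ell$. For each $x$, take its largest heavy radius in $(0,\vartheta D_\ell]$, if it has any. The maximum exists because the left side of (1) is nondecreasing in $s$ and the right side is continuous. Scan these balls by decreasing radius, keeping each one that is disjoint from those already kept. Call the kept balls $B(y_i,s_i)$ and put $\mathcal K_\ell=\{B(y_i,3s_i)\}_i$. Every heavy ball of radius at most $\vartheta D_\ell$ lies in a member of $\mathcal K_\ell$.

Let $R\ge D_\ell/2$, and consider the members that meet $B(y,R)$. Their balls $B(y_i,s_i)$ are disjoint subsets of $B(y,3R)$, and every point of $B(y,3R)$ is within $5R$ of $y_i$. By (1),
$$\Theta(B(y,3R))\ge\sum_i\Theta(B(y_i,s_i))\ge\gamma\,\Theta(B(y,3R))\sum_i\Big(\frac{s_i}{5R}\Big)^\alpha .$$
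Thus $\sum_i(s_i/5R)^\alpha\le1/\gamma$. Since $s_i/5R\le\vartheta$, the diameters sum to at most
$$\sum_i6s_i\le30R\,\vartheta^{1-\alpha}/\gamma=R/16 .$$

**The potential.** Take a hierarchy that respects this system. By downward induction on the level, a heavy ball of radius at most $\vartheta D_\ell$ lies in one cell of level $\ell$.

Fix $x\notin\Theta$ and write $d_j=\|x-\theta_j\|$. If $s$ is heavy for $x$ and $d_j\le s$, then $\vartheta D_{\ell(x,\theta_j)}<s$. Therefore
$$\tilde d(x,\theta_j)\le s+2s/(\vartheta\Lambda)=(1+\epsilon)s .$$
The identity $d^{-q}=\int_d^\infty qs^{-q-1}ds$ now gives
$$\sum_j\tilde d(x,\theta_j)^{-q}\ge(1+\epsilon)^{-q}\int_{s\text{ heavy}}qs^{-q-1}\,\Theta(B(x,s))\,ds .$$
The same integral over all $s>0$ equals $W_\Theta(x)$.

If $s$ is not heavy, then (1) fails, and $\gamma\le1/2$ gives $\Theta(B(x,s))\le2\gamma\sum_{j:d_j>s}(s/d_j)^\alpha$. These radii contribute at most
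$$2\gamma\sum_j\int_0^{d_j}qs^{-q-1}(s/d_j)^\alpha\,ds=\frac{2\gamma q}{\alpha-q}W_\Theta(x)\le\epsilon q\,W_\Theta(x).$$
Finally, $(1+\epsilon)^{-q}(1-\epsilon q)\ge e^{-3\epsilon q}$. ∎

### A.3 Proof of Lemma 3.3

For the analysis, add to $\mathcal K_\ell$ the $N$ balls $B(v,D_\ell/(64N))$, $v\in V$. The bound in Definition 2 then holds with $R/8$ in place of $R/16$.

**Random partitions.** Fix $\ell<T$ and write $D=D_\ell$. Scan $V$ by decreasing $|B(\cdot,D/8)|$, keeping each point that is more than $D/4$ from those already kept. Call the kept points *leaders*. Each $x\in V$ has a leader $y_\ell(x)$ within distance $D/4$ such that $|B(y_\ell(x),D/8)|\ge|B(x,D/8)|$.

For a leader $y$, put
$$G_\ell(y)=\frac{|B(y,3\Lambda D)|}{|B(y,D/8)|}.$$
Its *class* is the least integer $i\ge0$ with $\log G_\ell(y)\le2^i$. Order the leaders by class, breaking ties in a fixed way.

An *attempt* for class $i$ gives each leader $y$ of that class an independent radius
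$$t_y=D/4+\min\{Z_y,D/4\},$$
where $Z_y$ is exponential with rate $\lambda_i=8(2^i+1)/D$. Take independent attempts numbered $1,2,\dots$ for every level and class.

Choosing one attempt $a_i$ for each class defines a partition of $V$: each point joins the first leader $y$ whose ball $B(y,t_y)$ contains it. Every part has diameter at most $D$.

**Success of one attempt.** Let $C$ be a set of diameter at most $\Lambda D$. Call the nonempty sets $K\cap C$, for $K\in\mathcal K_\ell$, *protected*. Their diameters sum to at most $\Lambda D/8$. Suppose that the radii of the classes below $i$ are fixed and have split no protected set. We claim that a fresh attempt for class $i$ splits none of the remaining ones with probability at least
$$\exp(-3\Lambda2^i).\tag{2}$$

Only leaders within $D/2$ of $C$ matter. Their balls of radius $D/8$ are disjoint, and all lie in $B(y,3\Lambda D)$ for each such leader $y$. Among those of class $i$, take the $y$ whose ball of radius $D/8$ has the fewest points. This shows that there are at most $G_\ell(y)\le e^{2^i}$ of them.

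Reveal their radii in order, and suppose that nothing has been split before the turn of $y$. An uncaptured protected set $K$ is split exactly when $t_y$ lies in
$$I_K=\Big[\min_{v\in K}\|y-v\|,\ \max_{v\in K}\|y-v\|\Big).$$
Let $F$ be the part of $[D/4,D/2]$ covered by these intervals. Thinness gives $|F|\le D/16$.

Let $H_y(t)$ be the total diameter of the protected sets that $y$ captures with radius $t$. If $t\notin F$, every $K$ whose interval meets $[D/4,t]$ is captured. Hence $H_y(t)\ge|F\cap[D/4,t]|$. Conditionally on the past,
$$\mathbb E\big[\mathbf 1\{t_y\notin F\}e^{\lambda_iH_y(t_y)}\big]\ge\int_{[D/4,D/2]\setminus F}\lambda_i\,e^{-\lambda_i|[D/4,t]\setminus F|}\,dt\ge1-e^{-\lambda_iD/8}=1-e^{-2^i-1}.$$
Iterating over at most $e^{2^i}$ leaders gives
$$\mathbb E\Big[\mathbf 1\{\text{no split}\}\exp\Big(\lambda_i\sum_yH_y(t_y)\Big)\Big]\ge\frac12 .$$
Each set is captured at most once, so $\sum_yH_y(t_y)\le\Lambda D/8$. The success probability is therefore at least $\frac12e^{-\Lambda(2^i+1)}$, which proves (2).

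**A respecting hierarchy.** Starting from $V$, split each cell by taking the first successful attempt for each class in turn. Different cells may choose different attempts. The resulting hierarchy respects the enlarged system.

For $x\in V$, let $a_{\ell,i}(x)$ be the attempt chosen for class $i$ by the cell of level $\ell+1$ that contains $x$. Conditionally on all higher levels and all lower classes, it is geometric with mean at most $e^{3\Lambda2^i}$. For any fixed set $A$ of pairs $(\ell,i)$, it follows that
$$\mathbb E\prod_{(\ell,i)\in A}a_{\ell,i}(x)\le\exp\Big(3\Lambda\sum_{(\ell,i)\in A}2^i\Big).\tag{3}$$

**Short descriptions.** The partition used to split a cell is determined by its attempts for all classes at that level. Since $G_\ell\le N$, these pairs satisfy $\sum2^i=O(\log N)$.

Next consider the level-$\ell$ cell of $x$. It is the intersection, over $\ell'\ge\ell$, of the parts containing $x$ in the partitions chosen by its ancestors. Put $w=\lceil\log_\Lambda(64N)\rceil$. For $\ell'\ge\ell+w$, the balls added at the start ensure that the part contains $B(x,D_{\ell'}/(64N))\supseteq B(x,D_\ell)$. These levels may be dropped from the intersection.

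At each remaining level $\ell'$, the point $x$ is captured no later than the turn of $y_{\ell'}(x)$. Its part thus depends only on the classes up to the class of that leader. For those classes,
$$\sum_i2^i\le2+4\log G_{\ell'}(y_{\ell'}(x))\le2+4\log\frac{|B(x,D_{\ell'+2})|}{|B(x,D_{\ell'-1})|}.$$
Summed over the at most $w$ remaining levels, this telescopes to at most $2w+12\log N=O(\log N)$.

For each $(x,\ell)$ we have found two sets of pairs, one determining the partition and one determining the cell. Both are computable from $V$ and have $O(\log N)$ elements. By (3), Markov's inequality and a union bound, with probability at least $1/2$ all $2NT$ corresponding products are at most some $Q=TN^{O(\Lambda)}$.

The number of sequences of $h$ positive integers with product at most $Q$ is at most $Q^2(\sum_{a\ge1}a^{-2})^h$. For $h=O(\log N)$, this is $(NT)^{O(\Lambda)}$. The algorithm draws the first $Q$ attempts for each level and class, and lists the partitions and cells given by all these sequences. It sets $\mathcal C_T=\{V\}$. None of this requires knowledge of the thin system. ∎

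## Appendix B. Proofs from Section 3.4

We use Maurey's argument in the following form. The average of $M$ independent copies of a random vector of norm at most 1 has mean squared distance at most $1/M$ from its expectation.

Write $|\mu|$ for the mass of a measure $\mu$ on $V$, and put
$$U^\ell_\mu(x)=\int\big(\|x-y\|+D_{\ell-1}\big)^{-q}d\mu(y),\qquad \tau=\frac{\epsilon}{14\Lambda^4}.$$

### B.1 Two auxiliary lemmas

**Lemma B.1.** *Let $C\subseteq V$ have diameter at most $D_{\ell+1}$. One can compute a map $\Phi_C$ from $C$ to a Euclidean unit ball, extended linearly to measures, with the following property. If $\mu,\mu'$ are measures on $C$ of equal mass $j$ and $\|\Phi_C(\mu-\mu')\|\le2\tau j$, then $U^\ell_\mu\ge e^{-2\epsilon q}U^\ell_{\mu'}$ everywhere on $C$.*

*Proof.* Let $\kappa(x,y)=(1+\|x-y\|/D_{\ell-1})^{-q}$ and $R=\Lambda^2$. The kernels $e^{-t\|x-y\|}$ are positive definite on Euclidean space (Schoenberg, 1938), and
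$$(1+r)^{-q}=\Gamma(q)^{-1}\int_0^\infty t^{q-1}e^{-t}e^{-tr}dt .$$
Hence $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ for unit vectors $\phi(x)$, which can be found by factoring the kernel matrix. On $C$ we have $\kappa\ge1/(2R)$ and $1-\kappa\le qR$.

Fix $y_0\in C$ and put $\psi=(\phi-\phi(y_0))/\sqrt{2qR}$. Then $\|\psi\|\le1$ and
$$\kappa(x,y)=1-qR\|\psi(x)-\psi(y)\|^2 .$$
Define $\Phi_C=(\psi,\|\psi\|^2)/\sqrt2$. Since the masses are equal,
$$\Big|\int\kappa(x,y)\,d(\mu-\mu')(y)\Big|=\sqrt2\,qR\,\big|\langle(2\psi(x),-1),\Phi_C(\mu-\mu')\rangle\big|\le2\sqrt{10}\,qR\tau j .$$
As $\int\kappa\,d\mu'\ge j/(2R)$, the relative error is at most $4\sqrt{10}R^2\tau q\le\epsilon q$. Finally, $1-\epsilon q\ge e^{-2\epsilon q}$. ∎

**Lemma B.2.** *Consider a sequence of items, each with a finite list of choices. A choice has a nonnegative integer weight, a charge in $\mathbb Z_{\ge0}^J$, and a vector whose norm is at most its weight. Call a selection of one choice per item valid if it has a prescribed total weight $w$ and total charge $\mathbf c$. For fixed $\delta\in(0,1)$, one can list valid selections so that the vector sum of every valid selection is within $\delta w$ of that of a listed one. The time is polynomial in the input size, $w$ and the entries of $\mathbf c$, with exponent $J(2/\delta)^{O(1)}$.*

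*Proof.* A dynamic program over partial totals minimizes any linear function of the vector sum, subject to a prescribed weight and charge. This settles the case $w=0$.

Otherwise put $\beta=\delta^2/16$ and fix a valid selection. Single out each item at which the running weight reaches or passes a new positive multiple of $\beta w$. There are at most $1/\beta$ such items. The others form at most $1/\beta+1$ intervals, with weights $w_g\le\beta w$ and vector sums $u_g^*$.

By Maurey's argument, $u_g^*$ is within $\beta w_g$ of a vector $\hat u_g$ equal to $w_g$ times an average of $\lceil\beta^{-2}\rceil$ choice vectors, each divided by its weight. In particular, $\|\hat u_g\|\le w_g$. We take $\hat u_g=0$ if $w_g=0$.

Enumerate the singled-out items and their choices, together with the weight, the charge and the vector $\hat u_g$ of each interval. Process the intervals in order, maintaining $e=\sum_{g'<g}(u_{g'}-\hat u_{g'})$. In interval $g$, select choices with the required totals whose vector sum $u_g$ minimizes $\langle e,u_g\rangle$.

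For the correct guess we have $\|e\|\le2w$, and so
$$\langle e,u_g-\hat u_g\rangle\le\langle e,u_g^*-\hat u_g\rangle\le2\beta ww_g .$$
Thus $\|e\|^2$ grows by at most $4\beta ww_g+4w_g^2\le8\beta ww_g$. At the end, our vector sum is within $(\sqrt{8\beta}+\beta)w\le\delta w$ of that of the fixed selection. ∎

### B.2 Proof of Theorem 3.1

Put $\tau'=\tau/10$ and $M=\lceil2/\tau'^2\rceil$. A *sketch* is a measure $\frac jM\sum_{t=1}^M\delta_{v_t}$, with $j\in\{0,\dots,k\}$ and $v_t\in V$. Let $\mathcal R$ be the geometric grid of ratio $1+\epsilon/T$ that starts at $D_{-1}$ and runs up to $8D_T$. A cell is always considered together with its level.

**States.** A state for $C\in\mathcal C_\ell$, where $\ell<T$, consists of:

- a proposed parent $C^+\in\mathcal C_{\ell+1}$ containing $C$;
- sketches $\mu$ on $C$ and $\nu$ on $C^+$, with $|\mu|+|\nu|\le k$;
- a distance $r\in\mathcal R$ and a charge $\mathbf c\le\mathbf b$.

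Here $\mu$ represents the centers in $C$, and $\nu$ those in its siblings. The remaining centers are treated as lying at distance $r$. The *external potential* of the state is
$$E_C(x)=(k-|\mu|-|\nu|)\,r^{-q}+U^\ell_\nu(x).$$
A state for the root $V$ has no parent, and has $|\mu|=k$ and $\nu=0$. There are polynomially many states.

**Certificates.** At a leaf $\{v\}$, put $\hat\rho(v)=0$ if $|\mu|>0$, and $\hat\rho(v)=(E_{\{v\}}(v)/k)^{-1/q}$ otherwise. A certificate for a leaf state chooses an option $(r_i,\mathbf c_i)$ for each observation at $v$, such that $\hat\rho(v)\le e^{8\epsilon}r_i$ and the charges sum to $\mathbf c$. Its existence is decided by dynamic programming over charges.

A certificate for any other state splits $C$, by a listed partition, into listed cells $C_1,\dots,C_t$. It gives each child a certified state $(C,\mu_i,\nu_i,r_i,\mathbf c_i)$, subject to four conditions.

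- **(C1)** $\sum_i|\mu_i|=|\mu|$, $\ \sum_i\mathbf c_i=\mathbf c$, and $|\nu_i|=|\mu|-|\mu_i|$ for all $i$.
- **(C2)** $\|\Phi_{C^+}(\mu-\sum_i\mu_i)\|\le\tau|\mu|$.
- **(C3)** $\|\Phi_C(\nu_i-\sum_{i'\ne i}\mu_{i'})\|\le\tau|\nu_i|$ for all $i$.
- **(C4)** $(k-|\mu|)\,r_i^{-q}\le\min_{x\in C_i}E_C(x)$ for all $i$.

Maps $\Phi$ of nonexistent ancestors are taken to be zero.

**A root certificate yields good centers.** Place $|\mu|$ centers at each leaf, and call the result $\widehat\Theta$. By (C1), there are exactly $k$ centers, each cell contains $|\mu|$ of them, and the chosen options meet the budget.

Fix $x\in V\setminus\widehat\Theta$. Let $A_0\subseteq\dots\subseteq A_T$ be the cells containing it, and let $\nu^\ell$ be the sibling sketch of $A_\ell$. Repeated use of (C4) gives
$$E_{A_0}(x)\le\sum_{\ell<T}U^\ell_{\nu^\ell}(x).$$
For $\ell\ge1$, let $\pi^\ell$ be the sum of the sketches $\mu$ of all children of siblings of $A_\ell$. For $\ell=0$, use the siblings themselves. By (C2) and (C3),
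$$\|\Phi_{A_{\ell+1}}(\nu^\ell-\pi^\ell)\|\le2\tau|\nu^\ell| .$$

Each sketch in $\pi^\ell$ is supported in a cell of diameter at most $D_{\ell-1}$, and its mass is the number of centers in that cell. The triangle inequality and Lemma B.1 therefore give
$$\sum_{\theta\in\widehat\Theta\cap(A_{\ell+1}\setminus A_\ell)}\|x-\theta\|^{-q}\ \ge\ U^\ell_{\pi^\ell}(x)\ \ge\ e^{-2\epsilon q}U^\ell_{\nu^\ell}(x).$$
Summing over $\ell$ yields $\rho_{\widehat\Theta}(x)\le e^{2\epsilon}\hat\rho(x)$. This also holds when $x\in\widehat\Theta$. Hence $\widehat\Theta$ is $e^{10\epsilon}$-feasible.

**Reference states.** Suppose that 1-feasible centers exist. Lemma 3.1 gives $e^{2\epsilon}$-feasible centers $\Theta$ in $V$, and we fix options witnessing this. By Lemma 3.3, with probability at least $1/2$ some listed hierarchy respects the thin system of Lemma 3.2. Fix such a hierarchy.

We give each of its cells $C$ a *reference state*. The charge is that of the fixed options of the observations in $C$. By Maurey's argument, choose a sketch $\mu$ of mass $\Theta(C)$ such that
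$$\|\Phi(\mu-\Theta|_C)\|\le\tau'|\mu|\tag{4}$$
for the maps $\Phi$ of both the parent and the grandparent of $C$. Likewise, choose $\nu$ of mass $\Theta(C^+\setminus C)$ with
$$\|\Phi_{C^+}(\nu-\Theta|_{C^+\setminus C})\|\le\tau'|\nu|.\tag{5}$$

From the root downward, take each $r_i$ to be the smallest grid value satisfying (C4). If $|\mu|<k$, then $E_C/(k-|\mu|)$ is an average of $(-q)$-th powers of $r$ and of numbers in $[D_{-1},2D_T]$. By induction, the required values stay in $[D_{-1},2e^\epsilon D_T]$, and each rounding loses at most a factor $(1+\epsilon/T)^q$ in potential. If $|\mu|=k$, both sides of (C4) vanish.

For $x\notin\Theta$, define $A_\ell$ and $\nu^\ell$ as before, now for the reference states, and put $A_{-1}=\{x\}$. Unrolling the choice of the distances gives
$$E_{A_0}(x)\ge e^{-\epsilon q}\sum_{\ell<T}\min_{y\in A_{\ell-1}}U^\ell_{\nu^\ell}(y)\ge e^{-3\epsilon q}\sum_j\tilde d(x,\theta_j)^{-q}\ge e^{-6\epsilon q}W_\Theta(x).$$
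The second inequality uses (5), Lemma B.1 and $\operatorname{diam}A_{\ell-1}\le D_{\ell-1}$. The third is Lemma 3.2. Thus $\hat\rho\le e^{6\epsilon}\rho_\Theta$ everywhere on $V$, and every reference state at a leaf has a certificate.

**The search.** The algorithm marks states from the leaves upward, storing a certificate for each marked state. It marks every leaf state that has a certificate.

For any other state, it tries every listed partition, every choice of a distinguished child, numbered 1, and every marked state of that child with parent $C$. For each child $i\ne1$, it keeps the marked states with parent $C$ that satisfy (C4) and
$$|\mu_i|\le|\mu_1|,\qquad |\nu_i|=|\mu|-|\mu_i|,\qquad \|\Phi_C(\nu_i+\mu_i-\nu_1-\mu_1)\|\le\tfrac\tau2|\nu_i| .\tag{6}$$
It applies Lemma B.2 to these children, with weights $|\mu_i|$, charges $\mathbf c_i$, vectors $\frac12(\Phi_C\mu_i,\Phi_{C^+}\mu_i)$ and accuracy $\tau'/2$. The prescribed totals are $w=|\mu|-|\mu_1|$ and $\mathbf c-\mathbf c_1$. It marks the state if a listed selection satisfies (C1)–(C4).

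We show by induction that every reference state is marked. Take the reference partition, and let child 1 be one with the most centers, in its reference state. For $i\ne1$, each of $|\mu_i|$, $|\mu_1|$ and $|\nu_1|$ is at most $|\nu_i|$. By (4) and (5), the norm in (6) is then at most $4\tau'|\nu_i|$. So the reference states of the other children are kept, and they form a valid selection.

Lemma B.2 lists a selection $(\mu_i',\nu_i',\dots)$ for which $\sum_{i\ne1}(\mu_i'-\mu_i)$ has norm at most $\tau'w$ under both $\Phi_C$ and $\Phi_{C^+}$. Conditions (C1) and (C4) hold by construction. By (4), the norm in (C2) is at most $3\tau'|\mu|$. By (4) and (5),
$$\Big\|\Phi_C\Big(\nu_1-\sum_{i\ne1}\mu_i'\Big)\Big\|\le3\tau'w ,$$
which gives (C3) for child 1. For $i\ne1$, add this bound to the one in (6) and use $w\le|\nu_i'|$. The norm in (C3) is at most $(\tau/2+3\tau')|\nu_i'|\le\tau|\nu_i'|$. This completes the induction.

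The algorithm returns the centers of any marked root state, and reports failure if there is none. The quantities $\Lambda$, $M$ and $1/\tau$ are all $(2/(\epsilon\eta))^{O(1/\eta)}$. The time bound follows from Lemmas 3.1, 3.3 and B.2. Neither these quantities nor the grid $\mathcal R$ depends on $q$. ∎

### B.3 Proof of Corollary 3.1

Each objective is monotone and homogeneous in the costs. Restricting the centers to $V$ therefore loses at most a factor $(1+2\epsilon)^2$. For centers in $V$, every nonzero soft distance lies between the smallest distance in $V$ and its diameter. Hence polynomially many guesses, including zero, contain a value $g$ between the restricted optimum and $1+\epsilon$ times that optimum.

For the $t$-th smallest cost, use the options $(\sqrt g,0)$ and $(\infty,1)$, with budget $n-t$.

For the trimmed sum, use the options $(\sqrt{a\epsilon g/n},(a,0))$ for integers $0\le a\le\lceil n/\epsilon\rceil$, and the option $(\infty,(0,1))$. Take the budget $(\lfloor n/\epsilon\rfloor+n,\ z)$. Rounding the optimal costs upward shows that this instance has 1-feasible centers. Any $e^{10\epsilon}$-feasible centers have trimmed sum at most $e^{20\epsilon}(1+\epsilon)g$.

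For the median of means, work with block sums and guess the $(L+1)/2$ cheapest blocks. Give each of them its own budget for rounded costs, as above. Observations in the other blocks receive the option $(\infty,\mathbf 0)$.

Run Algorithm 1 for every guess, return the best centers found, and rescale $\epsilon$. Independent repetitions make the failure probability exponentially small. ∎

## Appendix C. Proofs from Section 3.5

### C.1 Proof of Theorem 3.2

Here $q>1$ is fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$. Let $D$ be a sufficiently large integer, also depending only on $q$, and put $\sigma=D^{-q-3}$.

Deciding whether a planar graph of maximum degree four is 3-colorable is NP-complete (Garey et al., 1976). Such a graph can be drawn in polynomial time with its vertices in $\mathbb Z^2$ and its edges as internally disjoint grid paths of polynomial total length $N_0$ (Tamassia and Tollis, 1989). We assume that it has no isolated vertices.

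**Sites.** Put $\lambda=\lceil N_0^{1/(q-1)}\rceil$ and dilate the drawing by $\lambda D$. The points of $D\mathbb Z^2$ on the drawing are the *real sites*. Let $k\le2N_0\lambda$ be their number. Two real sites are *adjacent*, written $v\sim w$, if they are consecutive along an edge. Add $2k-1$ *dummy sites* at points of $D\mathbb Z^2$ on a horizontal line that misses the drawing.

Let $P_v$ be the position of site $v$, and put $\delta_{vw}=\|P_v-P_w\|$. For every site $v$,
$$\sum_{w\ne v}\delta_{vw}^{-q}=O(D^{-q}).\tag{7}$$
Indeed, the dummy sites and the real sites within $\lambda D/2$ of $v$ lie on at most five lines. Each line contributes $O(D^{-q})$, because $q>1$. The remaining sites contribute at most $2N_0\lambda(\lambda D/2)^{-q}=O(D^{-q})$.

Real sites will carry labels in $\{1,2,3\}$. Along each edge, the first adjacent pair must have different labels, and all other adjacent pairs must have equal labels. Call a pair of labels *compatible* if it meets the relevant requirement. A fully compatible labeling exists exactly when the graph is 3-colorable.

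**Directions.** We construct unit vectors $e_{v,a}$, one for each real site and label, orthogonal to the plane of the drawing. Whenever $(v,a)\ne(w,b)$ and $\delta_{vw}\le D^2$, they satisfy
$$\langle e_{v,a},e_{w,b}\rangle=\begin{cases}1/16&\text{if }v\sim w\text{ and the labels are compatible},\\0&\text{otherwise.}\end{cases}\tag{8}$$

Let the *type* $\bar v$ of a site be $P_v/D$ modulo $D+3$. Create one coordinate for each unordered pair of type–label pairs, and 16 private coordinates for each type–label pair. Give $e_{v,a}$ the entry $1/4$ at the coordinate $\{(\bar v,a),(\bar w,b)\}$ for each adjacent $w$ and compatible $b$. There are at most eight such entries. Add entries $1/4$ at private coordinates of $(\bar v,a)$ until there are 16 in all.

Distinct sites within distance $D^2+2D$ have distinct types, which gives (8). The total dimension is $O(D^4)$, a constant.

**Observations.** For each real site $v$, define the following sums over real sites $w\ne v$:
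$$h_v=\sum_w(\delta_{vw}^2+1)^{-q/2},\qquad t_v=\sum_w\Big(\delta_{vw}^2+5-\tfrac14\mathbf 1\{w\sim v\}\Big)^{-q/2}.$$
Put $\alpha_v=(1-h_v)^{-1/q}$ and $\beta_v=(1-t_v)^{-1/q}$. By (7), both lie in $[1,1+O(D^{-q})]$.

Place three observations at the *hub* $P_v$, and one at each of the three *tips* $P_v+(\alpha_v+\beta_v)e_{v,a}$. Place one observation at each dummy site. There are $8k-1$ observations, so the median is the $4k$-th smallest cost.

Given any labeling $a(\cdot)$, write $e_v=e_{v,a(v)}$ and define the *ideal centers* $\theta_v^0=P_v+\alpha_ve_v$. For $w\ne v$, the squared distances from $\theta_w^0$ to the hub and the selected tip of $v$ are, respectively,
$$\delta_{vw}^2+1+O(D^{-q}),\qquad \delta_{vw}^2+5-4\langle e_v,e_w\rangle+O(D^{-q}).$$
A bounded change $u$ in such a squared distance changes the potential by an amount of order $|u|\delta_{vw}^{-q-2}$. By (7), the error terms above contribute $O(D^{-2q-2})$ in total. The inner products with sites beyond distance $D^2$ contribute $O(D^{-q-4})$. Since $q>1$, these errors sum to at most $\sigma$ for large $D$.

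By (8), the potentials due to the ideal centers of the other sites are therefore
$$h_v\pm\sigma\ \text{ at the hub},\qquad t_v-g_v\pm\sigma\ \text{ at the selected tip}.\tag{9}$$
Here $g_v=0$ if the label of $v$ is compatible with those of all its neighbors, and $g_v=\Omega(D^{-q-2})$ otherwise.

**Colorable graphs.** Take the ideal centers of a compatible labeling. The center $\theta_v^0$ contributes $1-h_v$ at its own hub and $1-t_v$ at its selected tip. By (9), at least $4k$ observations have potential at least $1-\sigma$.

**The converse.** Let $\Theta$ be any $k$ centers, and call an observation *served* if its potential is at least $1-2\sigma$. Suppose that at least $4k$ observations are served. We show that the graph is 3-colorable.

*Step 1: each real site has one center.* Assign each center to its nearest site, and let $j_v$ be the number assigned to $v$. Define the surplus $j_v'$ as $(j_v-1)_+$ at a real site and as $j_v$ at a dummy site. Put $S=\sum_vj_v'$.

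A center assigned to $w\ne v$ is at distance at least $\delta_{vw}/2-3\ge\delta_{vw}/3$ from every observation of site $v$. By (7), the potential there from such centers is at most
$$O(D^{-q})+F_v,\qquad\text{where }F_v=3^q\sum_{w\ne v}j_w'\,\delta_{vw}^{-q}.$$
Also by (7), $\sum_vF_v=O(D^{-q})S$. For large $D$, at most $S/6$ sites have $F_v>1/20$. Call these sites exceptional.

At any other site, the centers assigned elsewhere contribute at most $1/10$. If such a site has no center, none of its observations is served. If it has one center, each served observation receives potential at least $4/5$ from that center, and so lies within distance $5/4$ of it. Two tips are at least $2\sqrt2>5/2$ apart, so at most the hub and one tip are served.

It follows that a nonexceptional site has at most $4j_v-2j_v'$ served observations. For real sites with $j_v\ge2$ and dummy sites with $j_v\ge1$, this number is at least the number of observations present. An exceptional site has at most six observations. Hence
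$$4k\le\sum_v(4j_v-2j_v')+6\cdot\frac S6=4k-S .$$
Thus $S=0$, and no site is exceptional. Every real site $v$ has exactly one center $\theta_v$, and its hub and exactly one of its tips are served. Label $v$ by that tip.

*Step 2: the centers are nearly ideal.* Put $\xi_v=\theta_v-\theta_v^0$ and $\omega=\max_v\|\xi_v\|$. Each center is within $5/4$ of its hub, so $\omega\le3$. By (7), moving the ideal centers to the actual ones changes the potentials in (9) by $O(\omega D^{-q-1})$.

Let $d_v$ and $d_v'$ be the distances from $\theta_v$ to its hub and its selected tip. Since both are served,
$$d_v^{-q}\ge\alpha_v^{-q}-\Xi,\qquad (d_v')^{-q}\ge\beta_v^{-q}+g_v-\Xi,\qquad\text{where }\Xi=3\sigma+O(\omega D^{-q-1}).\tag{10}$$
In particular, $d_v\le\alpha_v+O(\Xi)$ and $d_v'\le\beta_v+O(\Xi)$. Expanding the two squared distances gives
$$(\alpha_v+\beta_v)\|\xi_v\|^2=\beta_v(d_v^2-\alpha_v^2)+\alpha_v\big((d_v')^2-\beta_v^2\big).$$
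Therefore $\omega^2=O(\sigma+\omega D^{-q-1})$. As $D^{-q-1}\le\sqrt\sigma$, we obtain $\omega=O(\sqrt\sigma)$ and $\Xi=O(\sigma)$.

*Step 3: the labels are compatible.* If $g_v>0$ for some $v$, then (10) gives
$$d_v+d_v'\le\alpha_v+\beta_v+O(D^{-q-3})-\Omega(D^{-q-2})<\alpha_v+\beta_v .$$
This contradicts the triangle inequality between the hub and the tip. So the labeling is compatible, and the graph is 3-colorable.

**The gap.** The optimal median of $W_\Theta^{-1/q}$ is at most $(1-\sigma)^{-1/q}$ for colorable graphs, and at least $(1-2\sigma)^{-1/q}$ for all others. Both numbers depend only on $q$.

The function $W_\Theta^{-1/q}$ is 1-Lipschitz in $x$. Indeed, it is continuous, and away from the centers its gradient has norm at most
$$\sum_j\Big(\frac{W_\Theta(x)^{-1/q}}{\|x-\theta_j\|}\Big)^{q+1}\le\sum_j\frac{\|x-\theta_j\|^{-q}}{W_\Theta(x)}=1 .$$
Rounding the observations to rational points, with a sufficiently small constant error, therefore preserves a constant gap. Finally, $f_\Theta=k^{2/q}W_\Theta^{-2/q}$, so the median objective has a constant multiplicative gap as well. The reduction takes polynomial time. ∎
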